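# The Sample Complexity of Alignment via Optimal Transport, Without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment via Optimal Transport (AOT), due to Melnyk et al. (2024), trains a language model so that its rewards on chosen responses stochastically dominate its rewards on rejected ones. Its main guarantee bounds the excess violation of dominance by four Rademacher complexities, and hence by $O(n^{-1/2})$. The known proof uses Kantorovich duality, entropy estimates for dual potentials, and Dudley's integral. We give a short, self-contained proof of the same Rademacher bound and the same rate. The optimal potential is written down explicitly. Cauchy–Schwarz then replaces the whole class of potentials by one quadratic form in random signs, and the supremum of this form over policies is bounded by a single moment of its gradient. No nets, chaining, or concentration inequalities are used, and all constants are explicit.

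## 1 Introduction

Preference alignment adjusts a Large Language Model (LLM) so that it favors the responses people prefer. Reinforcement learning from human feedback (Christiano et al., 2017) does this through a learned reward. Direct methods use a log-likelihood ratio as the reward, either on paired data, as in DPO (Rafailov et al., 2023), or on unpaired data, as in KTO (Ethayarajh et al., 2024). Melnyk et al. (2024) proposed AOT, which compares entire reward distributions through a one-dimensional transport cost. Their main result (Theorem 2 with Corollary 1) is that AOT generalizes at the parametric rate.

Their proof, the only one we know, adapts the method of Hundrieser et al. (2022). It imports the optimality of the monotone coupling (Santambrogio, 2015) and Kantorovich duality (Villani, 2009, Theorem 5.10). To obtain the rate, it bounds the metric entropy of the $c$-concave potentials and transfers this bound to their $c$-transforms. It then covers the parameter ball, forms product nets, and applies Dudley's entropy integral. For linear rewards a similar class appears in the max-sliced Wasserstein distance, where Boedihardjo (2024) obtains sharp bounds by generic chaining.

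In this paper we prove the result without any of these tools. The key observation is that Lipschitz potentials evaluated at rewards $z_1(\theta),\dots,z_n(\theta)\in[-M,M]$ are all controlled by

$$Z(\theta)=\sum_{i,j}\sigma_i\sigma_j\big(M+\min\{z_i(\theta),z_j(\theta)\}\big),$$

where the $\sigma_i$ are random signs. The coefficients of $Z$ are Lipschitz in $\theta$ and do not depend on the signs. Hence $\nabla Z$ has the same cancellation as $Z$, and integrating it along segments gives $\mathbb E\sup_\theta Z(\theta)=O(n)$.

Each ingredient has precedents, and our contribution is their combination. Ying and Campbell (2010) reduce the complexity of a family of kernel classes to a quadratic form in signs, which they bound by entropy integrals. Cortes et al. (2009) treat finitely many base kernels by expanding even moments. Integration along segments is the usual proof of Morrey's inequality (Evans, 2010, §5.6.2), and such Sobolev inequalities are a customary way to bound random fields in parametric statistics (e.g. Yoshida, 2011). The formula for the potential is classical (Santambrogio, 2015, §1.3). The few lines leading from duality to the Rademacher bound are the standard comparison and symmetrization argument (Giné and Zinn, 1984), which we keep from Melnyk et al. and Hundrieser et al.

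## 2 Distributional Preference via Stochastic Dominance

**First Order Stochastic Dominance.** Let $I=[-M,M]$. For a probability measure $\alpha$ on $I$ with distribution function $F_\alpha$, let $Q_\alpha(p)=\min\{t\in I:F_\alpha(t)\ge p\}$ for $p\in[0,1]$. For $t\in I$ we have

$$Q_\alpha(p)\le t\iff p\le F_\alpha(t), \tag{1}$$

so $Q_\alpha$ pushes the uniform law on $[0,1]$ forward to $\alpha$. We say that $\alpha$ *dominates* $\beta$ if $Q_\alpha\ge Q_\beta$.

**Unpaired Preference.** Let $\mu_+$ and $\mu_-$ be the laws of chosen and rejected prompt/response pairs $w=(x,y)$. Let $\mathcal H=\{\pi_\theta:\theta\in\Theta\}$ be a class of policies, and write $f_\theta=r\circ\pi_\theta$ for the reward. In AOT,

$$f_\theta(x,y)=\log\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)},$$

although this form plays no role below. The aim is to make $(f_\theta)_\sharp\mu_+$ dominate $(f_\theta)_\sharp\mu_-$.

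## 3 AOT: The Convex Relaxation and Its Dual

Given a convex penalty $h$, the violation of dominance is measured by

$$\mathsf{OT}_h(\alpha,\beta)=\int_0^1h\big(Q_\alpha(p)-Q_\beta(p)\big)\,dp.$$

The cost $c(z,z')=h(z-z')$ need not be symmetric, so it has two transforms:

$$\varphi^c(z')=\inf_{z\in I}\,[h(z-z')-\varphi(z)],\qquad \psi^{\bar c}(z)=\inf_{z'\in I}\,[h(z-z')-\psi(z')].$$

Functions of the form $\psi^{\bar c}$ are called $c$-concave. Put

$$\mathcal F_c=\{\varphi:I\to[-R,R]\ :\ \varphi\text{ is $c$-concave},\ \|\varphi^c\|_\infty\le R\},\qquad \mathcal F_c^c=\{\varphi^c:\varphi\in\mathcal F_c\}.$$

The following fact is classical. Appendix B gives a direct proof.

**Theorem 1 (Duality on the Line).** *Let $h:[-2M,2M]\to[0,R]$ be convex and Lipschitz. For all probability measures $\alpha,\beta$ on $I$,*

$$\mathsf{OT}_h(\alpha,\beta)=\min_{\gamma\in\Pi(\alpha,\beta)}\int c\,d\gamma=\max_{\varphi\in\mathcal F_c}\Big(\int\varphi\,d\alpha+\int\varphi^c\,d\beta\Big),$$

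*where $\Pi(\alpha,\beta)$ is the set of couplings.*

## 4 Statistical Analysis

We treat the unpaired setting here and the paired setting in Appendix D. The assumptions are those of Melnyk et al., with the conventions explained in Appendix A.

**Assumption 1 (OT cost).** $h:[-2M,2M]\to[0,R]$ is convex and $L$-Lipschitz.

**Assumption 2 (Reward).** Each $f_\theta$ takes values in $I$.

**Assumption 3 (Hypothesis class).** $\Theta$ lies in a closed Euclidean ball $B\subset\mathbb R^d$ of radius $r_0$, and $|f_\theta(w)-f_{\theta'}(w)|\le L'\|\theta-\theta'\|$ for all $w$ and all $\theta,\theta'\in\Theta$.

**Assumption 4 (Feasibility).** For some $\theta\in\Theta$, $(f_\theta)_\sharp\mu_+$ dominates $(f_\theta)_\sharp\mu_-$.

Let $\hat\mu^n_\pm$ be the empirical measure of $n$ independent draws from $\mu_\pm$. The population and empirical violations are

$$J(\theta)=\mathsf{OT}_h\big((f_\theta)_\sharp\mu_+,(f_\theta)_\sharp\mu_-\big),\qquad J_n(\theta)=\mathsf{OT}_h\big((f_\theta)_\sharp\hat\mu^n_+,(f_\theta)_\sharp\hat\mu^n_-\big).$$

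The Rademacher complexity of a class $\mathcal G$ is

$$\mathcal R_n(\mathcal G;\nu)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_ig(W_i)\Big|,$$

where the $W_i\sim\nu$ and the uniform signs $\sigma_i$ are all independent.

**Theorem 2 (Sample Complexity for Unpaired AOT; Melnyk et al., 2024).** *Let $\theta^*$ minimize $J$ and let $\hat\theta_n$ minimize $J_n$. Under Assumptions 1 and 2,*

$$\begin{aligned}\mathbb E\,J(\hat\theta_n)\le J(\theta^*)&+2\mathcal R_n\big(\mathcal F_c;(f_{\theta^*})_\sharp\mu_+\big)+2\mathcal R_n\big(\mathcal F_c^c;(f_{\theta^*})_\sharp\mu_-\big)\\&+2\mathcal R_n(\mathcal F_c\circ r\circ\mathcal H;\mu_+)+2\mathcal R_n(\mathcal F_c^c\circ r\circ\mathcal H;\mu_-).\end{aligned}$$

Their parametric rate follows, here with an explicit constant.

**Corollary 1 (Parametric Rate).** *Let Assumptions 1–3 hold, and put $K=R+2L\sqrt{M(M+4dr_0L')}$. For every $n\ge1$:*

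1. *$\mathbb E\,J(\hat\theta_n)-J(\theta^*)\le 8K/\sqrt n$.*
2. *If Assumption 4 also holds and $h(t)=(-t)_+^2$, then $\mathbb E\,J(\hat\theta_n)\le 8K/\sqrt n$.*

The proofs are in Appendices B and C.

**Remark 1.** The potential has to be removed before differentiating in $\theta$. Differentiating $\sum_i\sigma_i\varphi(f_\theta(W_i))$ produces the slopes $\varphi'(f_\theta(W_i))$. A Lipschitz function can match these slopes to the signs, which destroys the cancellation. Passing to the quadratic form $Z$ takes this freedom away.

## 5 Conclusion

The statistical guarantee for AOT follows from an explicit potential, symmetrization, and one moment of a quadratic form. One-dimensionality enters twice: the potential is an antiderivative, and Lipschitz functions are integrals of step functions. The dimension of the policy class enters only through the volume ratio $s^d$ of a ball shrunk by a factor $s$.

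## Appendix A: Conventions and Scope

Our statements differ from the printed ones of Melnyk et al. in three places. None weakens the result.

- They give the domain of $h$ as $[-M,M]$, but use $h(z-z')$ for all $z,z'\in I$. We therefore write $[-2M,2M]$.
- Their dual formula has misprints in the sign of $\int\varphi^c$ and in the variable of the $c$-transform. We use the standard form, as in Hundrieser et al. (2022, §2.1). The sign does not affect $\mathcal R_n$.
- They state Assumption 3 as $\|\nabla_\theta f_\theta\|\le L'$ and use it only through the Lipschitz inequality, which we assume directly. The gradient bound is to be read on a convex set containing $\Theta$: on a union of small disjoint balls, any finite class can be parametrized with zero gradient.

As in their paper, we take the minimizers to exist and the quantities under expectations to be measurable.

## Appendix B: Proofs

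**Proof of Theorem 1.** Since $\varphi(z)+\varphi^c(z')\le c(z,z')$, every dual value is at most the cost of every coupling. The quantile coupling has cost $\mathsf{OT}_h(\alpha,\beta)$. It therefore suffices to find $\varphi\in\mathcal F_c$ whose dual value is at least $\mathsf{OT}_h(\alpha,\beta)$.

Let $h'$ be a bounded nondecreasing version of the derivative of $h$, and let $T=Q_\beta\circ F_\alpha$. Define

$$u(z)=C+\int_{-M}^zh'(t-T(t))\,dt,$$

with $C$ chosen so that $\max_Iu=0$. Fix $p\in[0,1]$ and put $a=Q_\alpha(p)$, $b=Q_\beta(p)$. By (1), $T(t)\ge b$ for $t\ge a$, and $T(t)\le b$ for $t<a$. As $h'$ is nondecreasing, every $z\in I$ satisfies

$$[h(z-b)-u(z)]-[h(a-b)-u(a)]=\int_a^z\big[h'(t-b)-h'(t-T(t))\big]\,dt\ge0.$$

Thus $u(a)+u^c(b)=h(a-b)$. Integrating over $p$ gives $\int u\,d\alpha+\int u^c\,d\beta=\mathsf{OT}_h(\alpha,\beta)$.

Now take $\varphi=(u^c)^{\bar c}$. The definitions give $\varphi\ge u$ and $\varphi^c\ge u^c$. The first inequality also forces $\varphi^c\le u^c$, so $\varphi^c=u^c$. From $0\le h\le R$ and $\max u=0$ we get $0\le u^c\le R$, and hence $|\varphi|\le R$. So $\varphi\in\mathcal F_c$, and its dual value is at least that of $u$. ∎

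**Proof of Theorem 2.** Put $\mathcal G_+=\mathcal F_c$, $\mathcal G_-=\mathcal F_c^c$, and

$$\Delta_\pm(\theta)=\sup_{g\in\mathcal G_\pm}\Big|\int g\circ f_\theta\,d(\hat\mu_\pm^n-\mu_\pm)\Big|.$$

By Theorem 1, $|J-J_n|\le\Delta_++\Delta_-$. Since $J_n(\hat\theta_n)\le J_n(\theta^*)$,

$$J(\hat\theta_n)\le J(\theta^*)+\Delta_+(\theta^*)+\Delta_-(\theta^*)+\sup_\theta\Delta_+(\theta)+\sup_\theta\Delta_-(\theta). \tag{2}$$

For any bounded class $\mathcal G$ and independent $W_i,W_i'\sim\nu$, Jensen's inequality and the exchangeability of $W_i$ and $W_i'$ give

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_ig(W_i)-\int g\,d\nu\Big|\le\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\sigma_i\big(g(W_i)-g(W_i')\big)\Big|\le2\mathcal R_n(\mathcal G;\nu).$$

Apply this to each of the last four terms of (2). ∎

## Appendix C: Bounding Rademacher Complexities via One Moment

**Proof of Corollary 1.** Let $\mathcal L$ be the class of $L$-Lipschitz functions $I\to[-R,R]$. A finite-valued infimum of $L$-Lipschitz functions is $L$-Lipschitz, so $\mathcal L$ contains both $\mathcal F_c$ and $\mathcal F_c^c$. We show that for any fixed points $w_1,\dots,w_n$, with $z_i(\theta)=f_\theta(w_i)$,

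$$\mathbb E_\sigma\sup_{\theta\in\Theta,\ \varphi\in\mathcal L}\Big|\sum_i\sigma_i\varphi(z_i(\theta))\Big|\le K\sqrt n. \tag{3}$$

This bounds each of the four complexities in Theorem 2 by $K/\sqrt n$, which gives part 1. Part 2 follows because its hypotheses give $J(\theta^*)=0$.

**Step 1: Remove the potential.** Write $\varphi(z)=\varphi(-M)+\int_I\varphi'(t)\mathbf 1_{t<z}\,dt$. By Cauchy–Schwarz,

$$\Big|\sum_i\sigma_i\varphi(z_i(\theta))\Big|\le R\Big|\sum_i\sigma_i\Big|+L\sqrt{2M\,Z(\theta)}, \tag{4}$$

where

$$Z(\theta)=\int_I\Big(\sum_i\sigma_i\mathbf 1_{t<z_i(\theta)}\Big)^2dt=\sum_{i,j}\sigma_i\sigma_jk_{ij}(\theta),\qquad k_{ij}=M+\min\{z_i,z_j\}.$$

Since $\mathbb E|\sum_i\sigma_i|\le\sqrt n$, Jensen's inequality reduces (3) to

$$\mathbb E_\sigma\sup_{\theta\in\Theta}Z(\theta)\le2n(M+4dr_0L'). \tag{5}$$

To prove (5) we use only that each $k_{ij}$ is $L'$-Lipschitz with values in $[0,2M]$. Both properties are preserved when we extend $k_{ij}$ to $\mathbb R^d$ by the formula of McShane (1934),

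$$\theta\mapsto\min\Big\{2M,\ \inf_{\theta'\in\Theta}\big[k_{ij}(\theta')+L'\|\theta-\theta'\|\big]\Big\}.$$

They are also preserved by mollification, which changes $k_{ij}$ by arbitrarily little in the uniform norm. So we may assume that $Z=\sum_{i,j}\sigma_i\sigma_jk_{ij}$ with the $k_{ij}$ smooth on $\mathbb R^d$, $0\le k_{ij}\le 2M$, and $\|\nabla k_{ij}\|\le L'$.

**Step 2: Remove the supremum.** Let $U$ be uniform on $B$ and independent of the signs. For $\theta\in B$ and $0<s\le1$, the point $\theta_s=\theta+s(U-\theta)$ is uniform on a ball inside $B$ of relative volume $s^d$. Hence, for continuous $g\ge0$ and $p\ge1$,

$$\mathbb E_U\,g(\theta_s)\le\big(\mathbb E_U\,g(\theta_s)^p\big)^{1/p}\le s^{-d/p}\big(\mathbb E_U\,g(U)^p\big)^{1/p}. \tag{6}$$

Integrating along the segment from $\theta$ to $U$ gives

$$Z(\theta)\le Z(U)+2r_0\int_0^1\|\nabla Z(\theta_s)\|\,ds.$$

Average over $U$ and apply (6) with $p=2d$. Since $\int_0^1s^{-1/2}\,ds=2$,

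$$\sup_{\theta\in B}Z(\theta)\le\mathbb E_UZ(U)+4r_0\big(\mathbb E_U\|\nabla Z(U)\|^{2d}\big)^{1/(2d)}. \tag{7}$$

**Step 3: Count pairings.** At any fixed point of $B$ we have $\mathbb E_\sigma Z=\sum_ik_{ii}\le2Mn$. Next, expand

$$\|\nabla Z\|^{2d}=\Big(\sum_{i,j,i',j'}\sigma_i\sigma_j\sigma_{i'}\sigma_{j'}\langle\nabla k_{ij},\nabla k_{i'j'}\rangle\Big)^d.$$

Each sequence $(i_1,\dots,i_{4d})$ contributes $\sigma_{i_1}\cdots\sigma_{i_{4d}}$ times a deterministic coefficient of absolute value at most $(L')^{2d}$. The product of signs has mean $1$ if the $4d$ positions can be split into pairs carrying equal indices, and mean $0$ otherwise. The number of pairings is $1\cdot3\cdots(4d-1)$, which is at most $(2d)^{2d}$ by the AM–GM inequality. Each pairing admits $n^{2d}$ sequences. Therefore

$$\mathbb E_\sigma\|\nabla Z\|^{2d}\le(2dnL')^{2d}.$$

Take $\mathbb E_\sigma$ in (7). By Jensen's inequality and Fubini's theorem,

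$$\mathbb E_\sigma\sup_{\theta\in B}Z(\theta)\le2Mn+4r_0\cdot2dnL',$$

which is (5). ∎

**Remark 2.** The entropy method gives a constant that grows only logarithmically in $r_0L'$. The corollary does not require this, but the same three steps recover it. Let $m=\lceil\log(e+2r_0L'/M)\rceil$, $\varepsilon=e^{-m}$ and $p=2dm$. In Step 2, stop the segment at $\theta_\varepsilon$ and apply (6) to both $|Z|$ and $\|\nabla Z\|$. The count in Step 3 gives $\mathbb E_\sigma Z^p\le(2Mpn)^p$ and $\mathbb E_\sigma\|\nabla Z\|^p\le(L'pn)^p$. Hence

$$\mathbb E_\sigma\sup_BZ\le\varepsilon^{-d/p}\,pn\,(2M+4r_0\varepsilon L')\le8\sqrt e\,dmMn.$$

By (4), $K$ may be replaced by $R+6LM\sqrt{dm}$.

## Appendix D: Paired AOT

Let $\mu$ be the law of triples $(x,y_+,y_-)$. The reward is now

$$f_\theta=r\circ\pi_\theta=\log\frac{\pi_\theta(y_+|x)}{\pi_\theta(y_-|x)},$$

and $f_{\rm ref}$ denotes the same expression for $\pi_{\rm ref}\in\mathcal H$. Put $J(\theta)=\mathsf{OT}_h\big((f_\theta)_\sharp\mu,(f_{\rm ref})_\sharp\mu\big)$, and define $J_n$ by replacing $\mu$ with its empirical measure. Let $\theta^*$ and $\hat\theta_n$ be the respective minimizers.

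**Theorem 3 (Sample Complexity for Paired AOT; Melnyk et al., 2024).** *Under Assumptions 1 and 2,*

$$\mathbb E\,J(\hat\theta_n)\le J(\theta^*)+2\mathcal R_n\big(\mathcal F_c;(f_{\theta^*})_\sharp\mu\big)+4\mathcal R_n\big(\mathcal F_c^c;(f_{\rm ref})_\sharp\mu\big)+2\mathcal R_n(\mathcal F_c\circ r\circ\mathcal H;\mu).$$

*If Assumption 3 also holds, then $\mathbb E\,J(\hat\theta_n)-J(\theta^*)\le8K/\sqrt n$.*

**Proof.** Inequality (2) is deterministic, so it holds when both marginals use the same sample. Here $\Delta_-$ is defined with $f_{\rm ref}$ and does not depend on $\theta$, so its two occurrences in (2) coincide. Symmetrizing each term gives the first claim, and (3) gives the second. ∎
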